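# A service system with irrevocable agent invitations: a three-halves power law for stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen and Stolyar studied a service system whose agents are invited on demand, respond after a random delay, and may return after serving a customer. Invitations are governed by a feedback scheme with proportional gain $\gamma$ and integral gain $\epsilon$. Their analysis concerns a stylized version of the scheme, in which invitations can be withdrawn. We analyze the actual scheme, in which they cannot. Arrivals are Poisson with rate $\Lambda$, response and service times are exponential, and nobody abandons.

Let $K=\epsilon^2/(\beta\tilde\beta\gamma^3)$, where $\tilde\beta$ and $\beta$ are the response and acceptance rates. Fix the system parameters and $\eta>0$, and let $\gamma$ be sufficiently large. We prove that the fluid limits are globally stable if $K\le 16/3-\eta$, and are not if $K\ge 16/3+\eta$, although they are locally stable for every $\epsilon$. In the first case the steady-state queues are of order $\sqrt\Lambda$ as $\Lambda\to\infty$ and have a diffusion limit. If $K\ge6$, the mean customer and agent queues are both of order $\Lambda$. We also give an explicit sufficient condition for global stability at finite $\gamma$.

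## 1 Introduction

A service center that relies on on-demand agents must decide, at each moment, how many invitations to keep outstanding. Too few make customers wait, and too many make agents wait. The scheme of [10] keeps a target for this number and adjusts it by proportional-integral feedback on the difference between the two queues. It needs no knowledge of the arrival rate.

Pang and Stolyar [8] analyzed the case in which agents leave after one service. For $\epsilon<\beta\gamma^2/4$ they proved global stability of the fluid limits and showed that steady-state waiting times vanish. Nguyen and Stolyar [6] let agents return after service, which makes the dynamics nonlinear. They obtained sufficient conditions for local stability and conjectured that local stability implies global stability. In [7] they added abandonment, improved the conditions, and conjectured global stability for all large $\gamma$.

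All these theorems concern a stylized scheme, called Scheme B, which withdraws invitations whenever the target falls. The actual scheme, Scheme A, has to wait for the invited agents to respond. The substitution of one for the other has been supported by simulation [7, 8]. We know of no stability theorem for Scheme A.

We show that Scheme A has a stability boundary of its own. With the system parameters fixed and $\gamma\to\infty$, it lies at
$$\epsilon\sim\frac4{\sqrt3}\sqrt{\beta\tilde\beta}\;\gamma^{3/2}.$$
Our **main results** (Theorems 3–5) hold for all sufficiently large $\gamma$ and say the following.

- If $\epsilon$ is below the boundary by a fixed factor, the fluid limits are globally stable and the steady-state queues are of order $\sqrt\Lambda$.
- If $\epsilon$ is above it by a fixed factor, some fluid limits oscillate forever.
- If $\epsilon\ge\sqrt{6\beta\tilde\beta}\,\gamma^{3/2}$, about 6% above the boundary, the stationary distribution itself moves away from the locally stable equilibrium. Neither mean waiting time vanishes as $\Lambda\to\infty$.

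The conditions in [6, 8] allow $\epsilon$ of order $\gamma^2$, so they do not guarantee that the actual scheme works.

The closest result for irrevocable orders is due to Stolyar and Wang [11]. They prove a steady-state Gaussian limit for an inventory policy with purely proportional feedback, a known demand rate and no returns. They show that the gap between outstanding orders and their target is negligible, and our Theorem 4 uses the same idea. The instability found here comes from the integral term. It is a form of windup, a mechanism well known in control engineering [4]. Perry and Whitt [9] found coexisting stationary and oscillating fluid limits for a different queueing control. To decide what the stationary distribution does, we compare the exponential costs of entering and leaving the oscillation, in the spirit of Freidlin and Wentzell [2].

### 1.1 Organization of the paper

Section 2 collects the results that we quote. Section 3 defines the model, and Section 4 states the theorems. Sections 5–9 contain the proofs. Examples are given in Section 10, and conclusions in Section 11.

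### 1.2 Basic notation, conventions and abbreviations

We write $x^\pm=\max\{\pm x,0\}$, use $\wedge$ and $\vee$ for minimum and maximum, and use $\|\cdot\|$ for the Euclidean norm. Functions of time are right-continuous with left limits. The positive constants $c,C$ may change from line to line and never depend on the scaling parameter $r$. In Sections 7 and 9 they do not depend on the gains either, apart from fixed bounds on $K$. CQLF stands for common quadratic Lyapunov function.

## 2 Some background facts

**Proposition 1** (one-dimensional reflection). *Let $f(0)\ge0$. There is a unique nondecreasing $\ell$ with $\ell(0)=0$ such that $g=f+\ell\ge0$ and $\ell$ increases only when $g=0$. It gives $g(t)=\Gamma f(t):=f(t)+\sup_{s\le t}f^-(s)$. The map $\Gamma$ is 2-Lipschitz in the uniform norm. If $\ell$ is instead allowed to increase when $g\le\varrho$, then $0\le g-\Gamma f\le\varrho$.*

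For $a,b,\mu>0$ and $\alpha\in[0,1)$, consider the switched linear system
$$u'=-ay'-by,\qquad y'=u+\alpha\mu(n-y^-),\qquad n'=-\mu(n-y^-).\tag{1}$$
This is the local system of [6], with $a=\beta\gamma$ and $b=\beta\epsilon$. In the variables of that paper, $u=\beta x$ and $n=(w-y)/2$. Let $A^+$ and $A^-$ be its matrices for $y\ge0$ and $y<0$. A CQLF is a positive definite quadratic form whose derivative is negative definite along both linear systems. Its existence makes (1) exponentially stable.

**Proposition 2** ([6, Theorem 3]; [7, Theorem 2 and Corollaries 11, 12]). *System (1) has a CQLF if $2b<a(a-\alpha\mu)$, or if $2a>\mu(\alpha+\sqrt{\alpha^2+4\alpha})$.*

**Proposition 3** (Bernstein's inequality; see [3]). *Let $M$ be a martingale with $M(0)=0$, jumps bounded by $c$, and $\langle M\rangle_T\le v$. Then $\mathbb P(\sup_{t\le T}|M(t)|\ge L)\le2\exp\{-L^2/(2v+2cL)\}$.*

## 3 Model and algorithm

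The model is that of [6]. Customers arrive in a Poisson stream of rate $\Lambda$. Each pending invitation is accepted at rate $\beta>0$ and declined at rate $\tilde\beta-\beta\ge0$. An agent who accepts joins the agent queue. Waiting customers and agents are matched at once, and each service ends at rate $\mu$. The agent then rejoins the queue with probability $\alpha\in[0,1)$ and otherwise leaves.

Let $X$ be the number of pending invitations, $Y$ the agent queue minus the customer queue, and $Z$ the number of services in progress. Let $U$ be the time since $Y$ last changed.

*Scheme A* has real parameters $\gamma,\epsilon>0$. When $Y$ changes by $\Delta Y=\pm1$ at time $t$, it updates the target by
$$X_{target}(t)=\big[X_{target}(t-)-\gamma\,\Delta Y-\epsilon\,Y(t-)\,U(t-)\big]^+ .$$
Thus the integral term uses the value that $Y$ had during the elapsed interval. After each event and the resulting update, $X$ is raised to $\lceil X_{target}\rceil$ if it is below that value. Invitations are never withdrawn.

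The process $(X,X_{target},Y,Z,U)$ is Markov. The inequality $X_{target}+\gamma Y\ge0$ holds whenever no customer waits, and every update preserves it. We therefore take as state space the states with
$$X\ge X_{target}\ge\gamma Y^-.\tag{2}$$

## 4 Main results

Let $\Lambda=\lambda r$ with $r\to\infty$, all other parameters being fixed. By rescaling time and $r$ we may assume
$$\tilde\beta=1,\qquad\lambda(1-\alpha)=1.$$
Put $a=\beta\gamma$ and $b=\beta\epsilon$, so that $K=b^2/a^3$. The fluid-scaled process is
$$S^r=(x,\theta,y,n)=\frac1r\Big(\beta X,\ \beta X_{target},\ Y,\ Z+Y^--\frac{\lambda r}\mu\Big).$$
Throughout, we abbreviate
$$u=x-1,\qquad q=y^-,\qquad z=n-q.$$

A *fluid limit* is a locally Lipschitz solution of
$$\begin{aligned}y'&=u+\alpha\mu z,& n'&=-\mu z,\\ \theta'&=-ay'-by+\ell',\qquad& x'&=-x+i',\qquad 0\le\theta\le x.\end{aligned}\tag{3}$$
Here $\ell$ and $i$ are nondecreasing, $\ell$ increases only when $\theta=0$, and $i$ increases only when $x=\theta$. The function $i$ counts invitations.

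The equilibrium is $S^*=(1,1,0,0)$. The system is *globally stable* if every fluid limit converges to $S^*$. While $x=\theta>0$, equations (3) reduce to (1). As in [6], *local stability* means that all solutions of (1) tend to zero.

**Theorem 1** (Fluid limit). *Each state $S$ with $0\le\theta\le x$ starts a unique fluid limit $\varphi_t(S)$. It is Lipschitz in $S$, uniformly on bounded time intervals. For deterministic initial states with $\|S^r(0)\|\le R$ and $U(0)\le1$,*
$$\mathbb E\sup_{t\le T}\|S^r(t)-\varphi_t(S^r(0))\|\le C_{R,T}\big(r^{-1/2}+U(0)\big).$$

**Theorem 2** (Explicit stability condition). *Suppose that $a>2\alpha\mu$ and*
$$(a-2\alpha\mu)\Big(a-1-\alpha\mu-\frac ba\Big)>\alpha\mu^2a+\alpha\mu b+\frac{b^2}a .\tag{4}$$
*Then (1) has a CQLF and the system is globally stable.*

**Theorem 3** (Sharp threshold). *Fix $\alpha,\beta,\mu$ and $\eta>0$. There is $\gamma_0$ such that for all $\gamma\ge\gamma_0$ and all $\epsilon>0$, system (1) has a CQLF and:*

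*(i) if $K\le16/3-\eta$, the system is globally stable;*

*(ii) if $K\ge16/3+\eta$, the system is not globally stable.*

**Theorem 4** (Steady state under global stability). *For any parameters and all sufficiently large $r$, the process is positive recurrent and has a unique stationary distribution. Suppose that the system is globally stable and (1) has a CQLF, as in Theorem 2 or 3(i). Then in steady state, for large $r$,*
$$c\sqrt r\le\mathbb E|Y|\le C\sqrt r .$$
*Moreover, $\sqrt r\,(u,y,n)$ converges in distribution to the unique stationary law of*
$$d\xi=f(\xi)\,dt+(-a\,dW_1,\ dW_1,\ dW_2).\tag{5}$$
*Here $f$ is the vector field of (1). The Brownian motions $W_1,W_2$ have zero drift, variance rates $2\lambda$, and covariance rate $-(1+\alpha)\lambda$.*

**Theorem 5** (Failure in steady state). *Fix $\alpha,\beta,\mu$. There is $\gamma_1$ such that, whenever $\gamma\ge\gamma_1$ and $K\ge6$, the steady-state queues satisfy*
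$$\liminf_{r\to\infty}\frac{\mathbb EY^-}r>0,\qquad\liminf_{r\to\infty}\frac{\mathbb EY^+}r>0 .$$

For Scheme A, therefore, local stability does not imply global stability. On the other hand, for each fixed $\epsilon$, condition (4) holds for all large $\gamma$.

## 5 Fluid scale analysis and proof of Theorem 1

Put $\rho(t)=t-U(t)$, and set $y=y(0)$ on $[\rho(0),0]$. Compensating the event counts gives
$$\begin{aligned}y(t)&=y(0)+\int_0^t(u+\alpha\mu z)+m_y(t),\qquad n(t)=n(0)-\mu\int_0^tz+m_n(t),\\ \theta(t)&=\theta(0)-a\big(y(t)-y(0)\big)-b\int_{\rho(0)}^{\rho(t)}y+\ell(t),\\ x(t)&=x(0)-\int_0^tx+m_x(t)+i(t).\end{aligned}\tag{6}$$
Here $\ell$ increases only when $\theta=0$, and $i$ only when $x\le\theta+1/r$. The three martingales have jumps of size at most $1/r$. Their predictable variations are at most $Cr^{-1}\int_0^t(1+\|S^r\|)$.

To solve (3), start from a continuous trial trajectory and compute new $y,n$ by integration. Then obtain $\theta$, and next $x-\theta$, by applying $\Gamma$. By Proposition 1, the outputs for two trial trajectories $S,\tilde S$ differ on $[0,t]$ by at most $C_T\int_0^t\|S-\tilde S\|$. Picard iteration and Gronwall's inequality give existence, uniqueness and Lipschitz dependence.

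Let $M=\sup_{t\le T}(|m_x|+|m_y|+|m_n|)$. Applied to (6), the same estimates give
$$\sup_{t\le T}\|S^r\|\le C(1+M),\qquad\sup_{t\le T}\|S^r-\varphi_t(S^r(0))\|\le C\Big(M+\frac1r+\sup_{t\le T}|y|\,\sup_{t\le T}U\Big).$$
The first bound, Doob's inequality and localization yield $\mathbb EM^2\le C/r$. Every arrival resets $U$, so $\mathbb E\sup_{t\le T}U^2\le2U(0)^2+C/r$. The Cauchy–Schwarz inequality finishes the proof. $\Box$

## 6 Proof of Theorem 2

In this section $o(1)$ refers to $t\to\infty$, and $p=y'$.

**Lemma 1.** *(i) Let $a>\alpha\mu$ and $q_1=1/(a-\alpha\mu)$. Every fluid limit satisfies $n\ge-o(1)$ and $q,n,|z|\le q_1+o(1)$.*

*(ii) If $a>4\mu$ and $C\ge2$, the set $\{\theta+ay\ge0,\ q\le C/a,\ |n|\le C/a\}$ is forward invariant.*

*Proof.* When $\theta+ay<0$, its derivative is at least $bq\ge-(b/a)(\theta+ay)$. So its negative part decays exponentially, and $x\ge\theta\ge aq-o(1)$. Since $n'=\mu(q-n)$, we have $n\ge-o(1)$. Hence $q'\le1-(a-\alpha\mu)q+o(1)$ when $q>0$. This bounds $q$, then $n$, and then $z=n-q$.

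For (ii), at $q=C/a$ we have $q'\le1-C+2\mu C/a<0$. Also $n(t)$ is an average of $n(0)$ and past values of $q$. $\Box$

A *separation time* is the left endpoint $t>0$ of a maximal interval on which $x>\theta$.

**Lemma 2.** *Let $a>1\vee2\alpha\mu$, and let (1) have a CQLF. A fluid limit that does not converge to $S^*$ has arbitrarily large separation times. At all sufficiently large ones, $p\ge0$ and*
$$ap+by=x,\qquad(a-1)x+a\alpha\mu^2z\le(b+a\alpha\mu)p.\tag{7}$$

*Proof.* We have $(y+\alpha n)'=x-1$, and $y+\alpha n$ is bounded below by Lemma 1. So $x$ cannot tend to zero. It follows that $x>0$ eventually, and that $x>\theta$ cannot hold on a half-line. If the separation times are bounded, then eventually $x=\theta>0$, and the trajectory solves (1) and converges.

Let $t$ be a separation time with $x(t)>0$. The function $e^sx(s)$ is nondecreasing, and is constant just after $t$. Thus $e^s\theta(s)$ has a local maximum at $t$. Near $t$ we have $\theta'=-ap-by$. So $\theta+\theta'$ vanishes at $t$, which is the equality in (7), and its right derivative at $t$ is nonpositive. The right derivative of $p$ is at most $-x-\alpha\mu^2z+\alpha\mu p^+$. Therefore
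$$(a-1)x+a\alpha\mu^2z\le bp+a\alpha\mu p^+ .$$

If $p<0$, then $y>0$ and $z=n\ge-o(1)$, so $x+|p|=o(1)$. But $x+|p|=1-\alpha\mu z\ge(a-2\alpha\mu)q_1-o(1)$. Hence $p\ge0$ at large separation times. $\Box$

*Conclusion of the proof of Theorem 2.* Put $a_1=a-\alpha\mu$. Condition (4) implies $a_1>1$ and $b^2<aa_1(a_1-1)\le a^2a_1^2/4$. So Proposition 2 and Lemma 2 apply.

At a large separation time, $x\ge(a-2\alpha\mu)q_1-o(1)$ and $ap\le x+bq_1+o(1)$. The inequality in (7) then gives
$$\Big(a-1-\alpha\mu-\frac ba\Big)x\le q_1\Big(\alpha\mu^2a+\alpha\mu b+\frac{b^2}a\Big)+o(1).$$
This contradicts (4). $\Box$

## 7 Proof of Theorem 3

The oscillation works as follows. A customer backlog raises the target, and too many agents are invited. These cannot be recalled, so an agent queue builds up and drives the target to zero. By the time the target recovers, too few invitations are pending and a new backlog has formed. We analyze this cycle with perturbations included, because Theorem 5 will need them.

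### 7.1 Paths and their errors

Put
$$\omega=a\vee\sqrt b,\qquad P=\frac b{\omega^2}=1\wedge\frac b{a^2},\qquad h=\frac ab .$$
For $a,K\ge1$ we have $\omega P^2\ge K\wedge a$ and $aP\ge\sqrt a$. During the oscillation the backlog has order $1/\omega$, while $u$ and the period have order $P$.

A *path* is a fluid limit or a sample path of $S^r$, observed from any starting time, which we relabel as 0. Every path satisfies (6). For a fluid limit, the martingales, $U$ and $1/r$ are read as zero.

Put $m=m_y+\alpha\mu\int z$, so that $dy=u\,dt+dm$. The *errors* of a path on $[0,T]$ are
$$\begin{gathered}e_1=\sup\Big|\omega\int_{(s,t]}e^{-\omega(t-v)}dm(v)\Big|,\qquad e_2=\sup\big(|m_x(t)-m_x(s)|+\omega PU(t)\big)+\frac1r,\\ e_3=\sup|m(t)-m(s)|.\end{gathered}$$
The suprema are over $0\le s\le t\le T$, with $t$ no later than the first time that $u>3\sqrt P$. Each proof below first shows that this cutoff is not reached.

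For fixed $s$, the expression $k(t)$ inside $e_1$ satisfies $m(t)-m(s)=k(t)/\omega+\int_s^tk$. Hence
$$\Big|y(t)-y(s)-\int_s^tu\Big|\le e_1\Big(t-s+\frac1\omega\Big).\tag{8}$$
Variation of constants, from time $s$ or from the last invitation, gives
$$x(s)e^{s-t}-2e_2\le x(t)\le\max\Big\{x(s)e^{s-t},\ \sup_{[s,t]}\theta\Big\}+3e_2.\tag{9}$$

### 7.2 Bounded $K$

Let $a\to\infty$ and $K\to K_\infty\in(0,\infty)$. Then $\omega=a$, $h\to0$, $P=Kh$, $1/a=Kh^2$ and $1/b=Kh^3$. Define
$$D(s)=-\frac{y(hs)}{h^2},\qquad V(s)=\frac{u(hs)}h,\qquad G(s)=K\big(1-\theta(hs)\big).$$

**Lemma 3.** *Let $\bar k\ge0$. Consider paths on $[0,hT]$ with $e_1\le(\bar k+o(1))h$, $e_2=o(h)$ and $e_3=o(h^2)$, whose initial values $(D,V,G)$ converge to $(D_0,V_0,G_0)$. Along a subsequence, $D$ and $G$ converge uniformly, and $V$ converges at the continuity points of its limit in $(0,T)$. The limit satisfies*
$$D'=-V,\qquad dV=-ds+dI,\qquad dG=(V-D)\,ds-dJ,\qquad0\le G\le K_\infty.\tag{10}$$
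*Here $I,J$ are nondecreasing, and $J$ increases only when $G=K_\infty$. The function $I$ increases only when $G=0$, and at such times $s>0$ we have $V(s)\le D(s)+\bar k$. Finally, $V_0\le V(0+)\le(V_0\vee D_0)+\bar k$.*

*Proof.* By (9), $V$ is bounded below, so $D$ is bounded above. Suppose that $\ell$ is constant on $[t_0,t]$ and that $-y\le h^2\bar D$ there, with $\bar D$ bounded. Use $x\ge\theta$ in the equation for $\theta$ and apply variation of constants. With $\kappa=e^{-a(t-t_0)}$, we get
$$\frac{\theta(t)-1}h\le\kappa\,\frac{\theta(t_0)-1}h+(1-\kappa)\bar D+\bar k+o(1).\tag{11}$$
The lag $U$ contributes $O(a\sup U)=o(1)$ here.

Take $t_0$ to be the last time $\ell$ increased, when $\theta=0$, or else $t_0=0$. Together with (9), this gives $V(s)\le(V_0\vee\sup_{[0,s]}D)+\bar k+o(1)$. Thus $V$ is bounded and the cutoff is not reached. The bound on $V(0+)$ also follows.

The scaled invitations $i/h$ are now bounded, so Helly's theorem gives convergence of $V$. Then $D$ converges uniformly. The function $K-G$ is the reflection of
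$$K-G(0)+D(s)-D(0)+\int_0^sD+o(1),$$
so $G$ converges too. Moreover $G\ge-KhV$, with equality up to $o(1)$ at invitations. This proves (10) and shows that $I$ increases only when $G=0$.

Near such a time $s>0$, the function $\ell$ is constant. Apply (11) with $t_0=t-\sqrt{h/a}$, so that $\kappa\to0$ and $t-t_0=o(h)$. It gives $V\le D+\bar k+o(1)$ at all nearby invitations. Between invitations $V$ rises by at most $o(1)$. Hence $V(s)\le D(s)+\bar k$. $\Box$

We now solve (10), writing $K$ for $K_\infty$. A *take-off* is a state with $G=0$ and $V=D+k>1$, where $k\ge0$. After a take-off, $G$ becomes positive at once. It follows that $I$ stays constant until $G$ returns to zero, which we call the *landing*.

During this flight, $V(s)-D(s)=k+(D+k-1)s-s^2/2$, where $D$ is the take-off value. Define
$$\sigma=\sqrt{(D+k-1)^2+2k},\quad s_1=D+k-1+\sigma,\quad A=\frac{s_1^2(3\sigma-s_1)}6,\quad B=A\wedge K.$$
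The quadratic vanishes at $s_1$ with slope $-\sigma$, and its integral over $[0,s_1]$ is $A$. So $G$ rises to $B$ by time $s_1$. The landing occurs at time $s_1+\tau$, where
$$\tau^2(3\sigma+\tau)=6B.\tag{12}$$
Just before landing, $V=1-\sigma-\tau$ and $V-D=-\sigma\tau-\tau^2/2$. The landing value of $D$ is therefore
$$D_1=1+\sigma+\Big(\sigma+\frac\tau2\Big)(\tau-2)=\frac B2+\frac13-(\tau-2)^2\Big(\frac B{2\tau^2}-\frac16\Big).\tag{13}$$
Since $G$ must remain nonnegative, $V$ then jumps to $D_1+k_1$ for some $k_1\in[0,\bar k]$.

If $k=0$, then $\sigma=D-1$, $s_1=2\sigma$ and $A=\frac23\sigma^3$. By (12), $\tau\le\sigma$, and so
$$\tau^3\le\frac{3K}2,\qquad D_1-D=\Big(\frac\tau2-1\Big)(s_1+\tau).\tag{14}$$
The backlog can be sustained only if $\tau\ge2$. This is the origin of the constant $16/3$.

**Lemma 4.** *Let either $K_\infty>16/3$ and $\bar k=0$, or $K_\infty\ge6$ and $\bar k=2.05$. There are $T,\eta>0$ and a compact set $\mathcal N\subset\{D<0,\ V>1,\ G>0\}$ with the following properties. For $a>1/\eta$ and $|K-K_\infty|<\eta$, the set of states $\mathcal G=\{(D,V,G)\in\mathcal N\}$ is nonempty, and:*

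*(i) A path that starts in $\mathcal G$ visits the interior of $\mathcal G$ during $[h,hT]$, provided its errors on $[0,hT]$ satisfy*
$$e_1\le(\bar k+\eta)h,\qquad e_2\le\eta h,\qquad e_3\le\eta h^2.\tag{15}$$

*(ii) If $K_\infty\ge6$, the same holds for a path with $(D,V,G)(0)$ within $\eta$ of $(0,2,0)$, provided also that $e_1\le\eta h$.*

*Proof.* Put $D^*=K/2+1/3>3$, and let $\delta>0$ be small. Consider take-offs with $D\in[3+\delta,D^*+\delta]$ and $k\in[0,\bar k]$. We claim that they land with $D_1\in(3+\delta,D^*]$.

Here $\sigma\ge D-1>2$. Thus $3B>\tau^2$ by (12), and the second expression in (13) gives $D_1\le D^*$. If $\tau>2$, the first expression gives $D_1>D$.

Suppose $\tau\le2$, so that $B\le2\sigma+4/3$. Since $2+\sigma\le s_1\le2\sigma$,
$$A\ge\tfrac13(2+\sigma)^2(\sigma-1)=2\sigma+\tfrac43+\tfrac13(\sigma-2)(\sigma+1)(\sigma+4).$$
Hence $B=K$. There are two cases.

- Let $\bar k=0$. Then $\sigma\le K/2-2/3+\delta$, so $\tau\ge2-O(\delta)$. Thus $D_1\ge D^*-O(\delta^2)>3+\delta$.
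- Let $\bar k=2.05$. For $K=6$ we have $\sigma^2\le(7/3+2.05)^2+4.1+O(\delta)<(29/6)^2$. The upper bound on $\sigma$ grows with $K$ at rate at most $1/2$. So $\sigma<8K/9-1/2$ for each $K\ge6$, which means $\tau>3/2$. Now (13) gives $D_1\ge4K/9+3/8\ge73/24>3+\delta$.

This proves the claim.

Let $\mathcal C$ be the compact set of states reached two time units after these take-offs. On $\mathcal C$ we have $D<0$, $V>1$ and $G>0$. Landings are transversal, so the landing time and $D_1$ depend continuously on the state near $\mathcal C$. Choose a small compact neighborhood $\mathcal N$ of $\mathcal C$ and a large $T$. Then every solution of (10) from $\mathcal N$ is in $\mathcal C$ at some time in $[2,T-1]$, and $V$ is continuous at that time. If (i) failed for every $\eta$, Lemma 3 would produce a solution without this property.

For (ii), the limit is a take-off with $D=0$ and $k=2$. Here $\sigma=\sqrt5$ and $A=(7+5\sqrt5)/3>6$, so $B\ge6>2\sigma+4/3$. Thus $\tau>2$ and $D_1\in(1+\sqrt5,D^*]$. The solution is in $\mathcal C$ two time units after landing. $\Box$

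### 7.3 Large $K$

Define
$$\begin{aligned}\mathcal G_\delta&=\{0\le\omega y\le\delta,\ \theta\le\tfrac23,\ u\le-\delta P\},\\ \mathcal H_\delta&=\{-\tfrac12\le\omega y\le0,\ \theta=x=1+4\delta P\}.\end{aligned}$$

**Lemma 5.** *For each $\delta\in(0,10^{-3}]$ there is $\eta>0$ with the following property. Let $a,K\ge1/\eta$. Let a path start in $\mathcal G_\delta\cup\mathcal H_\delta$, with errors on $[0,5P]$ satisfying*
$$e_1,e_2\le\eta P.\tag{16}$$
*Then it visits the interior of $\mathcal G_\delta\cap\mathcal G_{2\delta}$ during $[\delta P,5P]$.*

*Proof.* It suffices to consider a sequence with $a,K\to\infty$ and $e_1,e_2=o(P)$, and to prove the assertion along a subsequence. Note that $\omega P^2\to\infty$.

Put $\bar y=y\wedge(6/\omega)$. In (6), the lag $U$ changes $b$ times the integral by $o(P)$ when the integrand is $O(1/\omega)$ at both endpoints. Therefore
$$\theta(t)-\theta(s)\ge-a\big(y(t)-y(s)\big)-b\int_s^ty-o(P)\quad\text{if }y(s),y(t)=O(1/\omega),\tag{17}$$
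$$\theta(t)-\theta(s)\le-a\big(y(t)-y(s)\big)-b\int_s^t\bar y+o(P)\quad\text{if }\ell(s)=\ell(t),\ q=O(1/\omega).\tag{18}$$
If $\ell$ increases, we apply (18) from its last increase, at which $\theta=0$. Jumps of $y$ are $o(P/\omega)$, and upward jumps of $\theta$ are $o(P)$.

*Step 0: a priori bounds.* Let $q_*>0$ solve $aq_*+bq_*^2/2=1$. Then $1/(2\omega)\le q_*\le(1/a)\wedge\sqrt{2/b}$. We claim that
$$q\le(1+o(1))q_*,\qquad\theta-1\le u\le(1+o(1))\Big(\frac b{a^2}\wedge2\Big).\tag{19}$$

Since $u\ge-1$, (8) gives $\int_s^tq\ge\frac12(q(t)^2-q(s)^2)-o(\omega^{-2})$ as long as $q\le2q_*$. Apply (17) from the start of the current backlog, or from time 0. This gives $x\ge\theta\ge aq+bq^2/2-o(1)$. So, for any fixed small $\zeta>0$, we have $u\ge\zeta-o(1)$ when $q\ge(1+\zeta)q_*$. By (8), $q$ can then rise by only $o(1/\omega)$. This proves the first bound.

Next consider an interval $[s,t]$ on which $\theta\ge1+M$, where $M\ge P$. By (8) and (18),
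$$\theta(t)-\theta(s)\le-(1-o(1))aM(t-s)+(1+o(1))\,b\min\Big\{q_*(t-s),\frac{q_*^2}{2M}\Big\}+o(P).$$
For $M=(1+\zeta)b/a^2$ this is at most $o(P)$. For $M=1$ it is at most $1+o(1)$. With (9), this proves the second bound. In particular $u\le(2+o(1))P$, so the cutoff is not reached.

For a path starting in $\mathcal H_\delta$, put $t_2=0$ and go to Step 3.

*Step 1: a backlog forms.* Let $t_1$ be the first time that $\theta\ge1-\delta P$. Before $t_1$, (9) gives $u\le-(\delta-o(1))P$. By (8) and (19), $t_1=O(1/(\omega P))=o(P)$.

Put $Q=\omega q(t_1)$. By (8), $b\int_0^{t_1}q\le Q^2/(2\delta)+o(1)$. So (18) yields
$$1-\delta\le\tfrac23+\delta+Q+\frac{Q^2}{2\delta}+o(1).$$
Hence $Q\ge\sqrt\delta/2$ eventually.

*Step 2: invitations overshoot.* Let $\Delta=1/(16\sqrt\delta\,\omega P)$, and suppose $u<4\delta P$ on $[t_1,t_1+\Delta]$. There $\omega y$ rises by at most $\sqrt\delta/4+o(1)$, so $\omega q\ge\sqrt\delta/4-o(1)$. By (17),
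$$\theta(t_1+\Delta)\ge1-\delta-\frac{\sqrt\delta}4+\frac1{64}-o(1)>1+4\delta.$$
This contradicts $\theta\le x$. So at some time $t_2=o(P)$ we have $u\ge4\delta P$ and $|y|=O(1/\omega)=o(P^2)$.

*Step 3: an agent queue rises and drains.* Put $\hat u(s)=u(t_2+Ps)/P$ and $\hat y(s)=y(t_2+Ps)/P^2$. By (9) and (19), $-5-o(1)\le\hat u\le2+o(1)$. Using Helly's theorem, pass to a subsequence along which $P\to P_\infty$ and both functions converge. In the limit, $\hat y(0)=0$, $\hat y'=\hat u$ and $v_0:=\hat u(0+)\in[4\delta,2]$.

Let $(0,s_*)$ be the maximal initial interval on which $\hat y>0$. On its compact subintervals $\bar y=6/\omega$. So (18) makes $\theta$ fall at rate at least $(1-o(1))\omega P$ until it reaches zero. As $\omega P^2\to\infty$, we get $\theta\to0$ uniformly on these subintervals. But $x\ge e^{-5}-o(1)$, so no invitations are issued there.

Consequently $\hat u'=-1-P_\infty\hat u$ on $(0,s_*)$, and
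$$\hat y+\int_0^{\hat u}\frac{v\,dv}{1+P_\infty v}$$
is constant there. Write $\hat u(s_*-)=-v_1$. The conservation law gives $v_1\le v_0$. It also gives $v_1\ge3\delta$, because $9/(1-3\delta)<16/(1+4\delta)$. Integrating the equation for $\hat u$ gives $s_*=v_0+v_1\le4$.

*Step 4: the target is still low when the queue empties.* Let $t_3$ correspond to the point of $(0,s_*)$ at which $\hat u=-5\delta/2$. Let $t_4$ be the first later time with $\omega y\le\delta/2$, and put $t_5=t_2+(s_*+0.1)P$.

Put $v_*=(v_1+0.2)P$. By (19), $v_*\le2.2P$ and $v_*\le(1.2+o(1))b/a^2$. By (8) and (9),
$$y(t)\ge y(s)-v_*(t-s)-o(1/\omega)\qquad(t_3\le s\le t\le t_5).$$
On $[t_3,t_4\wedge t_5]$ we also have $y\ge0$. There, a fall of $y$ by $L+o(1/\omega)$ contributes at least $v_*^{-1}\int_0^L(v\wedge6/\omega)\,dv$ to $\int\bar y$. Since $\theta(t_3)=o(1)$ and $av_*/b\le6/\omega$, (18) gives
$$\theta\le\sup_{L\ge0}\Big[aL-\frac b{v_*}\int_0^L\Big(v\wedge\frac6\omega\Big)dv\Big]+o(1)=\frac{a^2v_*}{2b}+o(1)\le0.6+o(1).$$

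By (9), $u\le-(5\delta/2-o(1))P$ on the same interval. As $\hat y(s_*)=0$, this forces $t_4<t_5$. At $t_4$ we have $0<\omega y<\delta$, $\theta<2/3$ and $u<-2\delta P$. Finally, $\delta P\le t_4\le5P$. $\Box$

### 7.4 Conclusion of the proof of Theorem 3

For large $a$, the CQLF exists by Proposition 2.

*Part (ii).* Lemma 5 with $\delta=10^{-3}$ covers all $K$ above some $K_0$. Finitely many neighborhoods from Lemma 4, with $\bar k=0$, cover the remaining compact range of $K$. Start a fluid limit in the corresponding set $\mathcal G_\delta$ or $\mathcal G$, with $n=0$.

By Lemma 1(ii), $|z|\le4/a=o(P)$ at all times. So (16), respectively (15), holds from every starting time when $a$ is large. The trajectory returns to the set at arbitrarily large times, and hence does not converge to $S^*$.

*Part (i).* If $K\le1/2$, then (4) holds for all large $a$. So a failure of (i) gives a sequence with $a\to\infty$ and $K\to K_\infty\in[1/2,16/3)$, each member having a fluid limit that does not converge to $S^*$.

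We first bound these trajectories at large times. Lemma 1 gives $q,|z|\le2/a=O(h^2)$. While $\theta>0$, we have $\theta'\le-a(\theta-1)+2\mu+2b/a$. So eventually $u\le Ch$. At large separation times, Lemma 2 now gives
$$x=1+O(h),\qquad y'\ge(1-o(1))h,\qquad y\le-(1-o(1))h^2.\tag{20}$$

The function $H=y+\alpha n+u-\log(1+u)$ satisfies $H'=(u/x)\,i'$. At almost every time when $H'>0$, we have $u>0$ and $\theta'=x'>-x$. Then $by<x-ay'\le C$, and so $H\le Ch^2$. By (20), the same bound holds at large separation times. Thus $H\le Ch^2$ eventually, which implies $|y|\le Ch^2$ and $|u|\le Ch$.

Move the time origin to a separation time at least one time unit after these bounds take effect. Lemma 3 and a diagonal argument give a bounded solution of (10) on the whole real line, with $\bar k=0$, $G(0)=0$ and $D(0)\ge1$.

Since $V$ is bounded, each component of $\{G>0\}$ is bounded. At its left endpoint $V=D$. Indeed, $G\ge0$ gives $V\ge D$. If $I$ increases there, Lemma 3 gives the reverse inequality. Otherwise $V$ is continuous there and $G$ has a minimum. The component therefore begins with $G=(D-1)s^2/2-s^3/6$, so $D>1$ and it is a flight with $k=0$.

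By (14), across each flight $D$ falls by at least $c$ times its duration, where $c=1-\frac12(3K_\infty/2)^{1/3}>0$. Almost everywhere on $\{G=0\}$ we have $V=D$, that is, $D'=-D$.

There is no zero $s<0$ of $G$ with $D(s)\le1/2$: the last such zero would give $D(0)\le1/2$. Hence $D(s)\ge1+(c\wedge\frac12)|s|$ at every zero $s<0$. These zeros are unbounded below, which contradicts the boundedness of $D$. $\Box$

## 8 Proof of Theorem 4

**Lemma 6.** *For any parameters and all large $r$, the process is positive recurrent with a unique stationary distribution. In steady state, $\mathbb P(\|S^r\|>R)\le e^{-r(cR-C)}$ and $\mathbb P(U>t)\le e^{-\lambda rt}$.*

*Proof.* Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[0.1,\infty)$. Put $\vartheta=\theta-byU$ and
$$F_1=2\psi(\vartheta)+\psi\big(x-\psi(\vartheta)-0.2\big),$$
$$F=\psi(y+\alpha n)+\psi(n)+C_1F_1+C_2\psi(-y)+U/4 .$$
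Between events, $\vartheta'=-by$. When $y$ changes, $\vartheta$ becomes $(\vartheta-a\Delta y)^+$. Neither the positive part nor the ensuing invitations affect $F_1$, provided $r\ge10$. A declined invitation cannot increase $F$.

Let a dot denote the first-order drift, omitting declined invitations and the resets of the term $U/4$. We have $\dot y\ge x-\lambda$, so $\dot\vartheta\le-ax+(a\lambda-by)^+$. If $x\ge0.4$, at least one of the two arguments of $\psi$ in $F_1$ is at least $0.1$. Therefore
$$\dot F_1\le-(a\wedge\beta)(x-0.4)^++2(a\lambda-by)^+.$$
The drift of $\psi(y+\alpha n)$ is $\psi'(y+\alpha n)(x-1)$. That of $\psi(n)$ is at most $\mu q-\mu\psi(n)$. By (2), that of $\psi(-y)$ is at most $\psi'(-y)(\lambda-aq)$. Taking $C_1=2/(a\wedge\beta)$ and then $C_2$ large, we get
$$\dot F\le\tfrac14-0.6\,\psi'(y+\alpha n)-(x-0.4)^+-\mu\psi(n)+(C-q)\mathbf 1\{y<a\lambda/b\}.$$
Recall that $n\ge-\lambda/\mu$. Thus $\dot F$ is bounded above, and $\dot F\le-c(1+x+|n|)$ when $\|S^r\|$ exceeds some $R_0$.

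The total event rate is at most $Cr(1+x+|n|)$. Apart from resets of $U/4$, the jumps of $F$ are $O(1/r)$. For small fixed $\kappa>0$ and large $r$, the generator $\mathcal L$ therefore satisfies
$$\mathcal Le^{\kappa rF}\le\kappa re^{\kappa rF}\Big[\dot F+C\Big(\kappa+\frac1r\Big)(1+x+|n|)-\frac\lambda{2\kappa}\mathbf 1\{U\ge1\}\Big].$$
The bracket is at most $-c$ outside the bounded set $\{\|S^r\|\le R_0,\ U\le1\}$.

From this set, the state $(X,X_{target},Y,Z,U)=(0,0,0,1,0)$ is reached in bounded time with probability bounded below, for fixed $r$. To see this, prescribe the following events, separated by sufficiently long pauses.

1. If $Y\le0$, take one arrival and then acceptances until $Y=1$. The pauses keep the target positive while $Y\le0$.
2. From now on, each change of $Y$ resets the target to zero. Let all pending agents accept, and let all services end without a return.
3. Alternate arrivals and such service completions until an arrival makes $Y=0$.

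The Foster–Lyapunov criterion [5] shows that this state is a regeneration state with finite mean return time. It also gives $\mathbb Ee^{\kappa rF}\le e^{Cr}$ in steady state. As $F\ge c\|S^r\|-C$, the first tail bound follows. The second holds because arrivals reset $U$. $\Box$

*Conclusion of the proof of Theorem 4.* Fix $T>1$. If $S$ is close enough to $S^*$, its fluid limit has $\theta>0$, $|\theta'|\le1/4$ and $x\ge3/4$ on $[0,T]$. So the gap $x-\theta$ vanishes on $[1,T]$, where the trajectory follows (1). Taking $T$ large shows that $S^*$ is locally exponentially stable for (3).

Combine this with global stability, continuity and compactness. For each $R$ there is then a $T$ such that
$$\|\varphi_T(S)-S^*\|\le\tfrac12\|S-S^*\|\qquad\text{for }\|S\|\le R.$$
Choose $R$ so large that the tail in Lemma 6 is exponentially small. For the stationary process, Theorem 1 gives
$$\mathbb E\|S^r(T)-S^*\|\le\tfrac12\mathbb E\|S^r(0)-S^*\|+Cr^{-1/2}.$$
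Hence $\mathbb E\|S^r-S^*\|\le2Cr^{-1/2}$.

By Theorem 1 again, $\sqrt r\sup_{t\le T}\|S^r(t)-S^*\|$ is tight for every $T$. So $\ell$ and the lag in (6) are negligible on the diffusion scale. The martingales multiplied by $\sqrt r$ converge to Brownian motions [1, Theorem 7.1.4]. The event rates at $S^*$ give the covariances stated in the theorem.

Up to $r^{-1/2}$, the gap $\sqrt r(x-\theta)$ is the reflection of a process that is tight with continuous limits, plus the drift $-\sqrt r\,t$. It therefore tends to zero uniformly on compact subsets of $(0,\infty)$. By stationarity the same holds on $[0,T]$. Thus every limit of $\sqrt r(u,y,n)$ is a stationary solution of (5).

We have $f(\xi)-f(\tilde\xi)=\bar A(\xi-\tilde\xi)$, where $\bar A$ is a convex combination of $A^+$ and $A^-$. By the CQLF, two solutions of (5) with the same noise approach each other exponentially. The stationary law is therefore unique. It is not concentrated on $y=0$, since $y$ has a Brownian component. This gives the lower bound on $\mathbb E|Y|$. $\Box$

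## 9 Proof of Theorem 5

For fixed gains, the *cost* of a sequence of events is $\liminf_{r\to\infty}(-r^{-1}\log\mathbb P)$. The term $o(1)$ in a cost refers to $a\to\infty$, after this limit has been taken. We show that entering the oscillation costs less than leaving it.

**Lemma 7.** *Consider the stationary process. Let $\mathcal B$ be the event that the error bounds below fail for some starting time in a given bounded interval.*

*(i) In the setting of Lemma 4 with $\bar k=2.05$, and for the bounds (15), $\mathcal B$ costs at least $(1-o(1))(2.04h)^2/(2\lambda a)$.*

*(ii) For the bounds (16) with fixed $\eta\le1$, $\mathcal B$ costs at least $c\eta^2P^2/\omega$, for all large $a$ and all $K\ge1$.*

*Proof.* Fix a small $\zeta>0$, and let $T_1=O(P)$ be the horizon in the error bounds.

By (2), the customer queue $Y^-$ falls at rate at least $aY^-$. The number of customers $N=Z+Y^-$ falls at rate $\mu(N-Y^-)\le\mu N$. Comparing rates, we can bound $(Y^-,N)$ above by the first-stage and total populations of two infinite-server queues in series, with service rates $a$ and $\mu$. We can bound $N$ below by one such queue with rate $\mu$. In steady state, in the stochastic order,
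$$Y^-\le\mathrm{Poisson}(\lambda r/a),\qquad\mathrm{Poisson}(\lambda r/\mu)\le N\le\mathrm{Poisson}(\lambda r/\mu+\lambda r/a).$$
Since $aP\to\infty$, these bounds control $z$ at the scale $\zeta P$.

Integrate the martingales against the indicator of $\{u(t-)\le3\sqrt P,\ |z(t-)|\le P\}$. When $|z|\le\zeta P$ throughout, this does not alter them before the cutoff. The truncated $m_y$ has variance rate at most $R_1/r$, where $R_1=2\lambda+3\sqrt P+\mu P$. Poisson tail bounds, Lemma 6 and Proposition 3 give the following costs.

| Event | Cost is at least |
|---|---|
| $\lvert z\rvert>\zeta P$ | $c\zeta^2P^2$ |
| $\omega U>\zeta$ | $\lambda\zeta/\omega$ |
| $m_x$ changes by more than $\zeta P$ within time $T_1$ | $c\zeta^2P$ |
| $m_y$ changes by more than $\zeta P^2$ within time $T_1$ | $c\zeta^2P^3$ |
| $\lvert\omega\int_{(s,t]}e^{-\omega(t-v)}dm_y(v)\rvert>L$ | $L^2/(\omega(R_1+2L))$ |

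These bounds hold first at fixed times. They extend to all times in a bounded interval by a union bound over a grid of mesh $1/r$. Indeed, arrivals and the jumps of the truncated martingales occur at rate $O(r)$. So for any $\varrho>0$, having $\varrho r$ of them in one cell has superexponentially small probability. Between grid points, the upper bound on $Y^-$ and both bounds on $N$ change by at most the number of arrivals.

The first, third and fourth costs are much larger than $P^2/\omega$ as $a\to\infty$. In case (i) so is the second, and $R_1\to2\lambda$. The term $\alpha\mu\int z$ adds at most $\mu\zeta P$ to $e_1$ and $\mu\zeta PT_1$ to $e_3$. For (i), take $\zeta$ small and $L=2.04h$. For (ii), take $\zeta=c\eta$ and $L=\eta P/2$. $\Box$

To bound the cost of entry, we change the measure. Let $\phi(t)\in[0,1/2]$ be deterministic and piecewise continuous. Multiply the arrival rate by $1+\phi$. Multiply the rates of acceptances, and of service completions with a return, by $1-\phi$. The proof of Theorem 1 still applies, and the fluid equations become
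$$y'=(1-\phi)(u+\alpha\mu z)-2\lambda\phi,\quad n'=-\mu z+\phi\big(\lambda+\alpha(\lambda+\mu z)\big),\quad x'=-(1-\beta\phi)x+i'.\tag{21}$$
The equation for $\theta$ is unchanged.

Under the new measure, $r^{-1}$ times the log-likelihood ratio converges in probability. Its limit is the integral of the affected rates, weighted by $(1\pm\phi)\log(1\pm\phi)\mp\phi$. This is at most
$$\mathcal E(\phi)=\int(2\lambda+u+\alpha\mu z)\frac{\phi^2}{2(1-\phi)}\,dt.$$
Suppose $S^r(0)\to S^*$ and $U(0)\to0$. On a bounded time interval, the original process then stays in any given uniform neighborhood of the solution of (21) with probability at least $\exp\{-r\mathcal E(\phi)-o(r)\}$.

**Lemma 8.** *For large $a$, the solution of (21) can be steered from $S^*$ as follows, ending with $\theta+ay\ge0$ and $q,|n|\le C/a$.*

*(i) For $K$ in a compact subset of $(0,\infty)$, it can reach $(D,V,G)=(0,2,0)+o(1)$, with $\mathcal E\le(1+o(1))(2.02h)^2/(2\lambda a)$.*

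*(ii) For fixed $\delta\le10^{-3}$ and all $K\ge1$, it can reach $\mathcal H_\delta$, with $\mathcal E\le C\delta^2P^2/\omega$.*

*Proof.* In both cases $\phi=O(P)$ acts for a time $O(1/\omega)$, during which $u=O(P)$. So $|y|,|n|=O(P/\omega)$. We solve (21) with $x=\theta$ and find $\theta'>0$, so this is the actual solution. Also $y\le0$, so $\theta+ay\ge1$.

(i) Take $\phi=(2.02h/\lambda)e^{at-3}$ and write $u(t)=hv(at)$. Then $v'=-v+4.04e^{s-3}+o(1)$ on $[0,3]$. Hence
$$v(s)=2.02\,(e^{s-3}-e^{-s-3})+o(1),$$
and $v'>0$. This reaches 2 before $s=3$, and we stop there. The cost is at most $(1+o(1))\lambda\int_0^{3/a}\phi^2$, which gives the stated bound.

(ii) Take $\phi=7\delta P/\lambda$. While $0\le u\le4\delta P$, we have $-15\delta P\le y'\le-9\delta P$. Thus $u(t)\ge9\delta P(at+bt^2/2)$, and $u$ reaches $4\delta P$ before time $1/\omega$. We stop there. $\Box$

*Conclusion of the proof of Theorem 5.* Let $\delta_0=10^{-3}$, and let $\eta_0$ be its constant in Lemma 5. Choose $\delta=2^{-j}\delta_0$ so small that the cost in Lemma 8(ii) is below that in Lemma 7(ii) with $\eta=\eta_0$. Choose $K_0\ge6$ so that Lemma 5 applies to each of $\delta,2\delta,\dots,\delta_0$ when $K\ge K_0$ and $a$ is large. For $K\ge K_0$, put $\mathcal G=\mathcal G_{\delta_0}$. Cover $[6,K_0]$ by finitely many neighborhoods from Lemma 4 with $\bar k=2.05$, and use its sets $\mathcal G$ there.

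After the steering in Lemma 8, set $\phi=0$. By Lemma 1(ii), $|z|=O(1/a)$ from then on. So Lemma 4(ii), or repeated use of Lemma 5, carries the fluid limit into the interior of $\mathcal G$ at no further cost.

Now fix a sufficiently large $a$ and any $K\ge6$. We have obtained a closed set $\mathcal G\not\ni S^*$, times $0<T_0<T_1$, and numbers $\mathcal E_0<\mathcal E_1$ with these properties:

- A visit to $\mathcal G$ is followed by another after a time in $[T_0,T_1]$, unless the error bounds fail from the time of that visit.
- In steady state, such a failure within a given bounded interval costs at least $\mathcal E_1$.
- For some $T_2>T_1$, a process with $S^r(0)\to S^*$ and $U(0)\to0$ avoids $\mathcal G$ on $[0,T_1]$, and then visits it before $T_2$, with probability at least $e^{-r\mathcal E_0-o(r)}$. To achieve this, start the steering at time $T_1$.

For the stationary process, let $\mathcal A_j$ be the event in the last item, shifted by $jT_2$. Let $\mathcal B_j$ be the event of a failure with starting time in $[jT_2,(j+1)T_2)$. If $\mathcal A_j$ and $\mathcal A_k$ occur with $j<k$, then some $\mathcal B_l$ with $j\le l<k$ occurs. Otherwise the visits would continue into $[kT_2,kT_2+T_1]$. Hence, for every $M$,
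$$\sum_{j<M}\mathbf 1_{\mathcal A_j}\le1+\sum_{j<M}\mathbf 1_{\mathcal B_j}.$$
Take expectations, divide by $M$ and let $M\to\infty$. We obtain
$$\mathbb P(\mathcal A_0)\le\mathbb P(\mathcal B_0)\le e^{-r\mathcal E_1+o(r)}.\tag{22}$$

Let $\pi$ be a subsequential limit of the stationary laws of $S^r$. By Lemma 6 and Theorem 1, it has compact support and is invariant under $\varphi_t$. Suppose $\pi(\{S^*\})>0$. Then, along the subsequence, there are $\delta_r\to0$ with $\mathbb P(\|S^r-S^*\|+U\le\delta_r)\ge c$. The Markov property gives $\mathbb P(\mathcal A_0)\ge e^{-r\mathcal E_0-o(r)}$, contradicting (22). Thus $\pi(\{S^*\})=0$.

Consider the stationary fluid process with law $\pi$, and suppose $y\ge0$ almost surely. Then $n'=-\mu n$, so stationarity forces $n=z=0$. Since $\theta'\le-a(\theta-1)$ when $\theta>0$, it also forces $\theta\le1$, and then $x\le1$. Now $y'=x-1\le0$, so $y$ is constant and $x=1$. Hence $i'=1$, which gives $\theta=1$ and then $y=0$. This contradicts $\pi(\{S^*\})=0$.

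Therefore $\int y^-d\pi>0$. Taking expectations in the equation for $\theta$ gives $b\int y\,d\pi=\mathbb E\,\ell(1)\ge0$, so $\int y^+d\pi>0$ as well. Both inequalities hold for every subsequential limit $\pi$, which proves the theorem. $\Box$

## 10 Examples

The following are consequences of the theorems, not simulations.

**Example 1.** Take $\beta=1$, $\mu=2$, $\gamma=2$, $\epsilon=0.19$ and $\alpha=0.1$, as in [6, Example 3], with $\tilde\beta=1$. The left side of (4) is $1.128$ and the right side is less than $0.86$. So Scheme A is globally stable, and its steady-state queues are of order $\sqrt\Lambda$.

**Example 2.** Take $\alpha=0$ and $\epsilon=\beta\gamma^2/8$. Under Scheme B, $Y/\Lambda\to0$ in probability in steady state [8, Theorem 2]. Here $K=\beta\gamma/(64\tilde\beta)$. So for large $\gamma$, both mean queues under Scheme A are of order $\Lambda$.

**Example 3.** The condition of [6, Theorem 2] requires $\epsilon>\beta\gamma^2/4$, so $K>\beta\gamma/(16\tilde\beta)$. For large $\gamma$, every $\epsilon$ that it allows falls under Theorem 5.

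## 11 Conclusions

For large proportional gain, the actual invitation scheme is globally stable up to an integral gain of order $\gamma^{3/2}$, and we have found the exact leading constant. It depends on the response and acceptance rates, but not on the service rate or the return probability. Local stability does not detect this boundary. Slightly beyond it, the steady-state queues change from order $\sqrt\Lambda$ to order $\Lambda$.

The thresholds $\gamma_0$ and $\gamma_1$ come from compactness arguments and are not explicit. We have not determined the order of the steady-state queues for $16/3\le K<6$. We expect a second threshold in that range, at which entering and leaving the oscillation cost the same. Abandonment and non-exponential response times also remain to be treated.

## References

[1] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

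[2] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[3] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 23, 1995.

[4] P. Hippe. *Windup in Control: Its Effects and Their Prevention*. Springer, 2006.

[5] S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Advances in Applied Probability*, 25, 1993.

[6] L. M. Nguyen and A. L. Stolyar. A service system with randomly behaving on-demand agents. arXiv:1603.03413.

[7] L. M. Nguyen and A. L. Stolyar. A queueing system with on-demand servers: local stability of fluid limits. arXiv:1609.02611.

[8] G. Pang and A. L. Stolyar. A service system with on-demand agent invitations. arXiv:1409.7380.

[9] O. Perry and W. Whitt. A switching fluid limit of a stochastic network under a state-space-collapse inducing control with chattering. arXiv:1407.7053.

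[10] A. L. Stolyar, M. I. Reiman, N. Korolev, V. Mezhibovsky and H. Ristock. Pacing in knowledge worker engagement. U.S. patent application, 2010.

[11] A. L. Stolyar and Q. Wang. Exploiting random lead times for significant inventory cost savings. arXiv:1801.02646.
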